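# Optimal Cheeger-type bounds on μ-conductance from semi-definite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\mu$-conductance $\phi_\mu$ of a graph is the least conductance of a cut with at least a $\mu$ fraction of the volume on each side. Huang, Seshadhri and Gleich gave a computable lower bound on $\phi_\mu$, with no guarantee on its accuracy. We compute, in expected polynomial time, a lower bound $\ell$ that is never smaller than theirs, together with a set $T$ that meets the volume constraint and satisfies
$$\ell\le\phi_\mu\le\phi(T)\le C\min\{\ell^{1/3},\ \ell^{1/2}\ln^{1/4}(1/\mu)\}.$$
The constant $C$ is absolute, and $\mu$ may come within one vertex of a bisection. Under the Small-Set Expansion Hypothesis, this guarantee is optimal up to a constant factor in both parameters. We also show that the earlier semi-definite program has Cheeger exponent exactly $1/3$ for $\mu\le1/3$, and has no Cheeger inequality for $\mu>1/3$.

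## 1 Introduction

The network community profile records the best conductance available at each set size. In many social and information networks the measured profile rises with size, which suggests that large well-separated communities are absent [LLDM09]. These measurements come from heuristics, so they only bound the profile from above.

Huang, Seshadhri and Gleich [HSG23] obtained lower bounds through a variant of the $\mu$-conductance of Lovász and Simonovits [LS90]. Their main theorem turns a KKT point of a low-rank semi-definite program (SDP) into a number that is at most $\phi_\mu$. It does not say how far below $\phi_\mu$ that number lies. A small value could indicate a large community, or it could indicate a weak relaxation.

> *How accurately can an efficient algorithm bound $\phi_\mu$ from below, if it may not relax the size constraint?*

**Main contributions.**

1. We give a lower bound with an a priori guarantee that does not depend on the size of the graph (Theorem 1). The bound is at least a constant times $\max\{\phi_\mu^3,\ \phi_\mu^2/\sqrt{\ln(1/\mu)}\}$.
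2. We determine the worst-case accuracy of the SDP of [HSG23] (Theorem 8). For $\mu\le1/3$ it obeys a cube-root Cheeger inequality, up to a term for the heaviest vertex, and the cube root is necessary even at fixed $\mu$. For $\mu>1/3$ its value can tend to zero while $\phi_\mu$ stays bounded away from zero. At each fixed $\mu$, our bound can therefore be larger by an arbitrary factor.
3. We show that our guarantee is optimal under the Small-Set Expansion Hypothesis, including the cube root and the fourth root of the logarithm (Theorem 9).

**High-level outline.** Suppose that $\phi_\mu\le\varepsilon$ and $\mu\le1/3$. We remove spectral cuts of conductance $O(\sqrt{\varepsilon/\delta})$ until their volume reaches $\mu$ or no more are found. In the second case, the volume is short by only $O(\delta\mu)$. A small-set SDP, applied at geometrically decreasing scales, supplies all of the missing volume. It adds $O(\min\{\delta,\sqrt{\varepsilon\delta\ln(1/\delta\mu)}\})$ to the conductance. Optimizing $\delta$ gives the two terms of the bound.

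For $\mu$ near $1/2$ we must also avoid overshooting a narrow interval of allowed volumes. Each small set that we set aside widens this interval, since we can decide later where to put it. When no cheap small set can be found, the Laplacian has few small eigenvalues, and a search of their eigenspace locates the optimal cut approximately. The same SDP then corrects its volume.

## 2 Preliminaries and Technical Setting

Let $G$ be a connected graph on $n$ vertices with a symmetric, nonnegative, rational weight matrix $A$. Loops are allowed. With degrees $d_v=\sum_uA_{uv}$, put
$$\nu_v=d_v/\mathrm{Vol}(G),\qquad w_{uv}=A_{uv}/\mathrm{Vol}(G),\qquad \nu_{\max}=\max_v\nu_v .$$
We call $\nu(S)=\sum_{v\in S}\nu_v$ the *measure* of $S$. For $S\subseteq W\subseteq V$, let
$$b_W(S)=\sum_{u\in S,\ v\in W\setminus S}w_{uv},\qquad b=b_V .$$
Then $b_W(S)\le\nu(S)$, and $b_{W'}(S\cap W')\le b_W(S)$ for $W'\subseteq W$. The conductance of $S$ is
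$$\phi(S)=\frac{b(S)}{\min\{\nu(S),1-\nu(S)\}}\le1 .$$
A set is *admissible* if $\mu\le\nu(S)\le1-\mu$. We assume that an admissible set exists, and $\phi_\mu$ is the least conductance of one.

For a scalar or vector function $f$ on $W$, write
$$\mathcal E_W(f)=\sum_{\{u,v\}\subseteq W}w_{uv}|f_u-f_v|^2,\qquad \|f\|^2=\sum_{v\in W}\nu_v|f_v|^2,\qquad \|f\|_1=\sum_{v\in W}\nu_v|f_v| .$$
Let $0=\lambda_1(W)\le\lambda_2(W)\le\cdots$ be the eigenvalues of $\mathcal E_W$ with respect to $\|\cdot\|$, with $\lambda_k(W)=\infty$ for $k>|W|$. Measures always come from the original graph. We follow the usual convention of treating SDP solutions and eigenvectors as exactly computable in polynomial time.

### 2.1 Cheeger inequalities and peeling

We use the following standard facts [Chu97].

* **Sweep.** If $h\ge0$ is nonzero, some nonempty level set $Q\subseteq\operatorname{supp}h$ has $b_W(Q)\le\sqrt{2\mathcal E_W(h)/\|h\|^2}\ \nu(Q)$.
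* **Cheeger.** If $|W|\ge2$, one can find $Q\subseteq W$ with $0<\nu(Q)\le\nu(W)/2$ and $b_W(Q)\le\sqrt{2\lambda_2(W)}\,\nu(Q)$.
* **Poincaré.** If $\lambda_2(W)\ge\eta$, then $\mathcal E_W(f)\ge\eta\big(\|f\|^2-|\sum_{v\in W}\nu_vf_v|^2/\nu(W)\big)$.

Suppose that we remove sets $Q_1,\dots,Q_m$ in turn from $W=W_0$, leaving $W_i=W_{i-1}\setminus Q_i$. Call $b_{W_{i-1}}(Q_i)$ the *cost* of $Q_i$. Charging each edge between two parts to the part removed first gives
$$b_W\Big(R\cup\bigcup_{i\in J}Q_i\Big)\le b_{W_m}(R)+\sum_{i=1}^m b_{W_{i-1}}(Q_i)\tag{1}$$
for all $R\subseteq W_m$ and $J\subseteq\{1,\dots,m\}$.

### 2.2 Network community profiles

Let $M=(1-\mu)/\mu$. After rescaling, the SDP of [HSG23] is the following program over vectors $x_v$:
$$\lambda^{\rm sdp}_\mu=\min\Big\{\mathcal E_V(x):\ \|x\|=1,\ \ \sum_v\nu_vx_v=0,\ \ \tfrac1M\le|x_v|^2\le M\ \ \forall v\Big\}.\tag{2}$$
Restricting to scalars gives a non-convex program, whose value we denote by $\lambda_\mu^{\rm spec}$. The proof of their main theorem shows that their output is at most $\lambda^{\rm sdp}_\mu/2$, and that $\lambda^{\rm sdp}_\mu\le\lambda_\mu^{\rm spec}\le2\phi_\mu$.

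Huang and Gleich later improved the certificate for the SDP value [HG24]. They also proved [HG23] that
$$\lambda_\mu^{\rm spec}\ge\frac14\left(\frac{\mu^2\phi_\mu+(1/2-\mu)\phi_0}{\mu^2+1/2-\mu}\right)^2,$$
where $\phi_0$ is the ordinary conductance. This is the closest earlier two-sided result. It concerns a program that is not known to be efficiently solvable, and when $\phi_0$ is negligible its right side has order $\mu^4\phi_\mu^2$. Its authors note that it gives no square-root bound uniformly in $\mu$. Theorem 8 shows that no such bound exists.

### 2.3 Spectral profile

Raghavendra, Steurer and Tetali [RST10] study an upper limit on set size. If some set of measure at most $\rho$ has conductance $\varepsilon$, they find one of measure $O(\rho)$ and conductance $O(\sqrt{\varepsilon\log(1/\rho)})$. We use a form of their relaxation as a subroutine. The link between small sets and higher eigenvalues is developed in [LRTV12, LOT14].

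### 2.4 Balanced cut

Recursive spectral partitioning [KVV04], its fast SDP version [OV11], and the algorithm of [ARV09] may return a cut that is less balanced than requested. Räcke's trees [Räc08] preserve the balance and lose a factor $O(\log n)$. That is better than our guarantee for very small $\phi_\mu$, but it is vacuous when $\phi_\mu\gg1/\log n$.

If a balanced cut contains an $\varepsilon$ fraction of the edges, Raghavendra and Tan [RT12] find one containing an $O(\sqrt\varepsilon)+\delta$ fraction in time $n^{\mathrm{poly}(1/\delta)}$. For conductance this yields $O(\sqrt{\phi_\mu/\mu})+\delta/\mu$. A cube-root loss appeared in an algorithm for maximum bisection [GMR+11], where [RT12] later showed it to be avoidable.

## 3 Main Theorem

Define
$$F_\mu(\varepsilon)=\min\{\varepsilon^{1/3},\ \varepsilon^{1/2}\ln^{1/4}(1/\mu)\}.$$

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $G$ be a connected weighted graph, and let $\mu>0$ satisfy*
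$$1-2\mu\ \ge\ \min\{1/3,\ 1/\log_2n,\ \nu_{\max}\}.\tag{3}$$
*Algorithm 1 runs in expected time polynomial in the encoding length of $(G,\mu)$. It always returns a number $\ell$ and an admissible set $T$ such that*
$$\tfrac12\lambda^{\rm sdp}_\mu\ \le\ \ell\ \le\ \phi_\mu(G)\ \le\ \phi(T)\ \le\ C\,F_\mu(\ell).$$

Condition (3) excludes only values of $\mu$ within $\nu_{\max}/2$ of $1/2$. For those values, run the algorithm at the largest $\mu$ allowed by (3). The lower bound remains valid by monotonicity, and $T$ misses the required measure by at most $\nu_{\max}/2$. Some exclusion is unavoidable, because at $\mu=1/2$ finding any admissible set in a weighted graph is the Partition problem.

For a regular graph with $n$ even, $\mu=\frac12-\frac1{2n}$ satisfies (3), and the admissible sets are exactly the bisections. In this case we obtain the square-root guarantee of [RT12] in fixed polynomial time and with no additive error.

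> **Algorithm 1.** *Input:* $G$ and $\mu$. *Output:* $\ell$ and $T$.
> 1. Let $\varepsilon_0$ be the largest power of two that is at most every positive $w_{uv}$.
> 2. Run the test of Lemma 7 for $\varepsilon=2\varepsilon_0,4\varepsilon_0,\dots,1$, stopping at the first success.
> 3. Return the set $T$ found by that test, and $\ell=\frac12\max\{\varepsilon,\lambda_\mu^{\rm sdp}\}$.

The test cannot fail when $\phi_\mu\le\varepsilon$, so each failure proves a lower bound. The next three subsections build its parts.

### 3.1 A spectral step for μ-conductance

The first part is recursive spectral partitioning, as in [KVV04].

**Lemma 2.** *Let $\mu\le1/3$ and $\eta>0$. In polynomial time one can find a set $T$ such that either*

1. *$T$ is admissible and $\phi(T)\le2\sqrt{2\eta}$, or*
2. *$\nu(T)<\mu$, $\ b(T)\le\mu\sqrt{2\eta}$, and $\lambda_2(V\setminus T)>\eta$.*

*Proof.* Start with $T=\emptyset$. While $\nu(T)<\mu$ and $\lambda_2(V\setminus T)\le\eta$, add to $T$ the Cheeger set of $V\setminus T$. By (1), we always have $b(T)\le\sqrt{2\eta}\,\nu(T)$. If the process stops with $\nu(T)<\mu$, the second outcome holds.

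Otherwise the last step raised the measure from some $t<\mu$ to at most $(1+t)/2<2/3\le1-\mu$. Then $T$ is admissible and $1-\nu(T)\ge\nu(T)/2$, which gives the first outcome. ∎

### 3.2 A semi-definite program for the missing volume

For $W\subseteq V$ and $0<\rho\le1$, define
$$\Lambda_W(\rho)=\min\Big\{\mathcal E_W(x):\ \|x\|=1,\ \ \Big|\sum_{v\in W}\nu_vx_v\Big|^2\le\rho,\ \ \langle x_u,x_v\rangle\ge0\ \ \forall u,v\Big\},$$
with value $\infty$ if the program is infeasible. The next lemma is essentially known [RST10, LRTV12, LOT14]. We prove it because we need its constants, and a running time that stays polynomial when $\rho$ is exponentially small.

**Lemma 3.**

* (a) *Every nonempty $S\subseteq W$ with $\nu(S)\le\rho$ has $b_W(S)\ge\Lambda_W(\rho)\,\nu(S)$.*
* (b) *If $k\ge1/\rho$, then $\Lambda_W(\rho)\le2\lambda_k(W)$.*
* (c) *If $\Lambda=\Lambda_W(\rho)$ is finite, one can find in expected polynomial time a nonempty $Q\subseteq W$ with $\nu(Q)\le24\rho$ and $b_W(Q)\le5\sqrt{\Lambda\ln(e/\rho)}\ \nu(Q)$.*

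*Proof.* (a) The function $\mathbf 1_S/\sqrt{\nu(S)}$ is feasible.

(b) Assume $k\le|W|$. Let $z_v\in\mathbb R^k$ list the values at $v$ of the first $k$ orthonormal eigenfunctions, so that $\sum_v\nu_vz_vz_v^{\mathsf T}=I$. Put $x_v=z_v\otimes z_v/(\sqrt k\,|z_v|)$, with $x_v=0$ if $z_v=0$. Then $\|x\|=1$ and all inner products are nonnegative. Summing over nonzero vectors, and using the AM–GM inequality and symmetry,
$$\Big|\sum_v\nu_vx_v\Big|^2=\frac1k\sum_{u,v}\nu_u\nu_v\frac{\langle z_u,z_v\rangle^2}{|z_u||z_v|}\le\frac1k\sum_{u,v}\nu_u\nu_v\frac{\langle z_u,z_v\rangle^2}{|z_u|^2}\le\frac1k .$$
If $c$ is the cosine of the angle between $z_u$ and $z_v$, then
$$k|x_u-x_v|^2=(|z_u|-|z_v|)^2+2|z_u||z_v|(1-c^2)\le2|z_u-z_v|^2 .$$
Hence $\mathcal E_W(x)\le2\lambda_k(W)$.

(c) Write an optimal solution as $x_v=a_v\bar x_v$, with $a_v\ge0$ and $|\bar x_v|=1$. Let $c_{uv}=\langle\bar x_u,\bar x_v\rangle$ and $\kappa=\ln(e/\rho)\ge1$. For a standard Gaussian vector $g$, set
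$$f_v=a_v\exp(\sqrt\kappa\,\langle g,\bar x_v\rangle-\kappa).$$
Then $\mathbb E f_uf_v=a_ua_ve^{-\kappa(1-c_{uv})}$. The inequality $1-e^{-y}\le y$ gives $\mathbb E\,\mathcal E_W(f)\le\kappa\Lambda$. By convexity, $e^{-\kappa(1-c)}\le e^{-\kappa}+c$ for $c\in[0,1]$, so
$$\mathbb E\|f\|_1^2\le e^{-\kappa}\Big(\sum_v\nu_va_v\Big)^2+\rho\le2\rho .$$

Now draw $g$ from a different distribution: choose $v$ with probability $\nu_va_v^2$, and then take $g\sim N(2\sqrt\kappa\,\bar x_v,I)$. This distribution has density $\|f\|^2$ relative to the standard Gaussian. Under it, the ratios $\mathcal E_W(f)/\|f\|^2$ and $\|f\|_1^2/\|f\|^2$ therefore have means at most $\kappa\Lambda$ and $2\rho$. By Markov's inequality, with probability at least $1/3$,
$$\mathcal E_W(f)\le3\kappa\Lambda\|f\|^2\qquad\text{and}\qquad\|f\|_1^2\le6\rho\|f\|^2 .$$
Resample until both hold.

Let $\tau=\|f\|_1/(24\rho)$ and $h=\max\{f-\tau,0\}$. The support of $h$ has measure at most $24\rho$. Also $\|f-h\|^2\le\tau\|f\|_1\le\|f\|^2/4$, so $\|h\|\ge\|f\|/2$. Thus $\mathcal E_W(h)\le\mathcal E_W(f)\le12\kappa\Lambda\|h\|^2$, and a sweep of $h$ gives $Q$. ∎

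The next lemma is what lets us meet the size constraint exactly. It finds a set at least as large as every small set of small boundary, whatever the vertex weights are.

**Lemma 4 (completion).** *Given $W\subseteq V$, $B>0$ and $0<\rho\le1$, one can find in expected polynomial time a set $R\subseteq W$ such that*
$$\nu(R)\le50\rho,\qquad b_W(R)=O\big(\sqrt{B\rho\ln(e/\rho)}\big),$$
*and $\nu(R)\ge\nu(S)$ for every $S\subseteq W$ with $\nu(S)\le\rho$ and $b_W(S)\le B$.*

*Proof.* Start with $R=\emptyset$ and run rounds $j=0,1,\dots$ with $\rho_j=2^{-j}\rho$. In round $j$, while $\Lambda_{W\setminus R}(\rho_j)\le2B/\rho_j$, add to $R$ the set given by Lemma 3(c). Stop the whole procedure as soon as the measure added during the current round reaches $\rho_j$. Also stop at the start of a round if $\rho_j<\min_v\nu_v$. There are at most $n$ additions and polynomially many rounds.

Round $j$ adds measure at most $25\rho_j$, so $\nu(R)\le50\rho$. By (1),
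$$b_W(R)\le\sum_{j\ge0}125\sqrt{2B\rho_j\ln(e/\rho_j)}=O\big(\sqrt{B\rho\ln(e/\rho)}\big).$$

Fix $S$ as in the statement. We claim that $\nu(S\setminus R)\le\rho_j$ at the start of round $j$. This holds for $j=0$. If round $j$ ends without stopping the procedure, then $\Lambda_{W\setminus R}(\rho_j)>2B/\rho_j$. Since $b_{W\setminus R}(S\setminus R)\le B$, Lemma 3(a) gives $\nu(S\setminus R)\le\rho_j/2$, which proves the claim.

If the procedure stops during round $j$, it has added at least $\rho_j$ to a set of measure at least $\nu(S)-\rho_j$. If it stops because $\rho_j<\min_v\nu_v$, then $S\subseteq R$. In both cases $\nu(R)\ge\nu(S)$. ∎

### 3.3 A low-rank step for nearly balanced sets

For large $\mu$ we use subspace enumeration [ABS15] followed by flow-based cut improvement [AL08]. This combination appears in [GS13, AGS13]. A plain $r$-net in dimension $k$ has $(1/r)^{\Theta(k)}$ points, which is too many for polynomial time in our application. Only $2^{O(k)}$ of them turn out to be relevant. We deduce this from a theorem of Chen and Price [CP19, Theorem 1.1], with rows scaled by $\sqrt{\nu_v}$:

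> For a $k$-dimensional subspace $U\subseteq\mathbb R^W$, there is a random choice of a set $J$ of $O(k)$ vertices and a map $y|_J\mapsto\hat y\in U$, whose distribution does not depend on $y$, with the following property. For every $y\in\mathbb R^W$, with probability at least $0.99$, $\|\hat y-y\|=O(\operatorname{dist}(y,U))$.

**Lemma 5.** *Let $U\subseteq\mathbb R^W$ have dimension $k\ge1$, and let $0<r\le1$. In time $2^{O(k)}\mathrm{poly}(n,\log(1/r))$ one can compute a list of sets with the following property. Whenever $\operatorname{dist}(\mathbf 1_S,U)\le r$, some listed $T_0$ has $\nu(S\triangle T_0)\le9r^2$.*

*Proof.* Fix an orthonormal basis of $U$, and let $\Gamma_t$ be the cubic lattice in $U$ with spacing $t/\sqrt k$. Every point of $U$ is within $t/2$ of $\Gamma_t$. By comparing volumes, a ball of radius $O(t)$ contains $2^{O(k)}$ lattice points. Let $N_t$ consist of the points of $\Gamma_t$ within $2t$ of some indicator function. Membership is easy to test, since thresholding at $1/2$ gives a nearest indicator.

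We first show that $|N_t|\le2^{O(k)}$. For each $z\in N_t$, fix an indicator $y_z$ within $2t$ of $z$. By averaging, one outcome of the Chen–Price choice gives $\|\hat y_z-z\|=O(t)$ for at least half of the points $z$. For that outcome, $\hat y_z$ takes at most $2^{|J|}$ values. Each value is within $O(t)$ of only $2^{O(k)}$ lattice points, which proves the bound.

We now compute $N_t$ for $t=2^ir$ in decreasing order, starting at the least such $t\ge1$. That first set lies within $3t$ of the origin. Every $z\in N_t$ is within $t$ of a point of $\Gamma_{2t}$. That point is within $3t$ of an indicator, so it belongs to $N_{2t}$. Hence $N_t$ is obtained from $N_{2t}$ by testing $2^{O(k)}$ candidates.

Finally, list a nearest indicator to each point of $N_r$. If $\operatorname{dist}(\mathbf 1_S,U)\le r$, some $z\in N_r$ is within $3r/2$ of $\mathbf 1_S$. The indicator listed for $z$ is then within $3r$ of $\mathbf 1_S$. ∎

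**Lemma 6.** *Let $0<B\le1$, and let $I$ be a closed interval of length $\gamma\in(0,1]$. There is a procedure with expected running time $2^{O(1/\gamma)}$ times a polynomial that has the following property. If some $S$ has $\nu(S)\in I$ and $b(S)\le B$, it returns a set $T$ with $\nu(T)\in I$ and $b(T)=O(\sqrt B)$.*

*Proof.* **Widening the interval.** Maintain a set $W$ and an interval $I'$ of length $g$, starting with $W=V$ and $I'=I$. While
$$\Lambda_W(g/24)\le2700B/g,$$
use Lemma 3(c) to remove from $W$ a set $Q$ with $\nu(Q)\le g$, and lower the left endpoint of $I'$ by $\nu(Q)$. Throughout, $\gamma\le g\le2$ and $\nu(S\cap W)\in I'$.

Each removal at most doubles $g$. So for $j\ge-1$, the sets removed while $g\in(2^{-j-1},2^{-j}]$ have total measure at most $2^{1-j}$. Their total cost is $O(\sqrt{B(j+2)2^{-j}})$. Summing over $j$, all removals together cost $O(\sqrt B)$.

The widening can be undone. If $R$ is disjoint from $Q$, $\nu(Q)\le g$ and $\nu(R)\in[a-\nu(Q),a+g]$, then $R$ or $R\cup Q$ has measure in $[a,a+g]$. Apply this to the removed sets in reverse order. By (1), it now suffices to find a subset of the final $W$ with measure in the final $I'$ and with $b_W=O(\sqrt B)$. If $W$ is empty, the empty set will do.

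**Locating the cut.** Let $S'=S\cap W$, $k=\lceil24/g\rceil$ and $r^2=g/1350$. The stopping rule and Lemma 3(b) give $\lambda_k(W)>B/r^2$. Let $U$ be the span of the first $\min\{k-1,|W|\}$ eigenfunctions. Since $\mathcal E_W(\mathbf 1_{S'})\le B$, we have $\operatorname{dist}(\mathbf 1_{S'},U)\le r$.

Carry out the remaining steps for each set $T_0$ listed by Lemma 5, and keep the cheapest result whose measure lies in $I'$. By one minimum cut computation, find $T_1\subseteq W$ minimizing
$$b_W(T_1)+\frac{B}{9r^2}\,\nu(T_1\triangle T_0).$$
For some listed $T_0$, the set $S'$ has objective value at most $2B$. For that $T_0$,
$$b_W(T_1)\le2B,\qquad \nu(T_1\triangle S')\le18r^2+9r^2=g/50 .$$

**Correcting the volume.** If $\nu(T_1)\in I'$, we are done. Suppose that $\nu(T_1)$ lies below $I'$. Apply Lemma 4 in $W\setminus T_1$ with parameters $B$ and $\rho=g/50$. The set $S'\setminus T_1$ satisfies its hypotheses, so the output $R$ obeys
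$$\nu(S')\le\nu(T_1\cup R)\le\nu(T_1)+g .$$
Thus $\nu(T_1\cup R)\in I'$.

If $\nu(T_1)$ lies above $I'$, apply Lemma 4 in $T_1$ instead. Comparing with $T_1\setminus S'$ gives $\nu(T_1)-g\le\nu(T_1\setminus R)\le\nu(S')$, so $\nu(T_1\setminus R)\in I'$. In both cases the boundary in $W$ is at most $2B+O(\sqrt B)=O(\sqrt B)$. ∎

### 3.4 Establishing an overall bound

In one extreme range of parameters we use Räcke's theorem [Räc08]:

> In polynomial time one can compute a family of edge-weighted trees, each containing $V$ among its nodes, with the following property. Let $c_\tau(S)$ be the least weight of edges separating $S$ from $V\setminus S$ in the tree $\tau$. Then $b(S)\le\min_\tau c_\tau(S)\le C_R\,b(S)\log_2n$ for every $S$, where $C_R$ is absolute.

**Lemma 7 (the test).** *Assume (3), and let $0<\varepsilon\le1$. There is an expected polynomial-time test that either fails or returns an admissible set of conductance at most $C_0F_\mu(\varepsilon)$, where $C_0$ is absolute. It never fails if $\phi_\mu\le\varepsilon$.*

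*Proof.* The test runs the construction below and fails unless the result has the stated properties. For the analysis, fix $S$ with $\mu\le\nu(S)\le1/2$ and $b(S)\le\varepsilon\nu(S)$.

**The case $\mu\le1/3$.** Put $L=\ln(1/\mu)>1$ and $\delta=\max\{\varepsilon^{1/3},L^{-1/2}\}\le1$, so that $F_\mu(\varepsilon)=\sqrt{\varepsilon/\delta}$. Apply Lemma 2 with $\eta=400\varepsilon/\delta$. Its first outcome is a success.

In the second outcome, let $W=V\setminus T$ and $s=\nu(S\cap W)$. Since $s/\nu(W)\le3/4$, the Poincaré inequality gives $\varepsilon\nu(S)\ge\eta s/4$, that is, $s\le\delta\nu(S)/100$. Together with $\nu(S)\le\mu+s$, this yields
$$\nu(S)\le2\mu,\qquad s\le\delta\mu/50,\qquad b_W(S\cap W)\le2\varepsilon\mu .$$
Apply Lemma 4 in $W$ with $B=2\varepsilon\mu$ and $\rho=\delta\mu/50$. Its output satisfies $s\le\nu(R)\le\delta\mu$. Hence
$$\mu\le\nu(S)\le\nu(T\cup R)\le2\mu\le1-\mu,$$
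and $T\cup R$ is admissible. By (1), $\phi(T\cup R)\le\sqrt{2\eta}+b_W(R)/\mu$. The first term is $O(F_\mu(\varepsilon))$, and so is the second:

* If $\delta=\varepsilon^{1/3}$, then $b_W(R)/\mu\le\nu(R)/\mu\le\delta=F_\mu(\varepsilon)$.
* If $\delta=L^{-1/2}$, then $\ln(e/\rho)=O(L)$, and $b_W(R)/\mu=O(\sqrt{\varepsilon\delta L})=O(\sqrt{\varepsilon/\delta})$.

**The case $\mu>1/3$.** Here $F_\mu(\varepsilon)=\Theta(\sqrt\varepsilon)$, so it suffices to find an admissible set with $b=O(\sqrt\varepsilon)$. Put $\gamma=1-2\mu$ and $\gamma_0=1/\log_2n$. If $\gamma\ge\gamma_0$, Lemma 6 with $I=[\mu,1-\mu]$ and $B=\varepsilon$ does this in polynomial time. Otherwise (3) gives $1/n\le\nu_{\max}\le\gamma<\gamma_0$, and there are two subcases.

*Suppose $\sqrt\varepsilon\ge\gamma_0$.* Apply Lemma 6 with $B=\varepsilon$ to the interval of length $\gamma_0$ centered at $1/2$. Take the smaller side of the resulting cut, and add vertices until its measure is at least $\mu$. The result is admissible because $\nu_{\max}\le\gamma$. The added measure, and hence the added boundary, is at most $\gamma_0\le\sqrt\varepsilon$.

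*Suppose $\sqrt\varepsilon<\gamma_0$.* Put $B'=C_R\varepsilon\log_2n\le C_R\sqrt\varepsilon$. Some Räcke tree has a black-and-white coloring in which the black vertices of $V$ form an admissible set and the bichromatic edges weigh at most $B'$. We search every tree for such a coloring, up to a factor of two in weight.

In a tree with $N$ edges, round the weights down to multiples of $B'/N$. Use dynamic programming from the leaves, attaching one child at a time. For each partial subtree, root color and rounded weight at most $B'$, store the attainable black measures, each with a coloring that attains it.

As in approximation schemes for subset sum [KMPS03], keep only the least and the greatest stored measure in each interval $[i\gamma,(i+1)\gamma)$. This preserves solvability. Indeed, suppose that a discarded value $x$ extends to a solution of measure $x+y\in[\mu,1-\mu]$. The retained values $x^-\le x\le x^+$ differ by at most $\gamma$, so $x^-+y$ or $x^++y$ also lies in $[\mu,1-\mu]$.

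Every list has $O(n)$ entries, so the search takes polynomial time. It finds an admissible set whose tree cut has true weight at most $2B'$. That set has $b\le2B'=O(\sqrt\varepsilon)$. ∎

*Proof of Theorem 1.* There are polynomially many tests, and the test at $\varepsilon=1$ succeeds because $\phi_\mu\le1$. Let $\varepsilon$ be the value at the first success. If an earlier test failed, Lemma 7 gives $\phi_\mu>\varepsilon/2$. Otherwise $\varepsilon/2=\varepsilon_0\le\phi_\mu$, because $G$ is connected. Since also $\lambda^{\rm sdp}_\mu/2\le\phi_\mu$, we have $\ell\le\phi_\mu$. Finally,
$$\phi(T)\le C_0F_\mu(\varepsilon)\le C_0F_\mu(2\ell)\le\sqrt2\,C_0F_\mu(\ell).\qquad∎$$

## 4 Tightness of the Bounds

Our examples are described as disconnected graphs. To connect one, replace $w_{uv}$ by $(1-\zeta)w_{uv}+\zeta\nu_u\nu_v$ for a small $\zeta>0$. This preserves all measures. Each conductance $\phi$ moves to a value in $[(1-\zeta)\phi,\ \phi+\zeta]$, and the objective of each feasible point of (2) rises by at most $\zeta$. We omit this step below.

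### 4.1 Comparison with the earlier lower bound

**Theorem 8.**

* (a) *For $0<\mu\le1/3$, every graph satisfies $\phi_\mu\le3(\lambda^{\rm sdp}_\mu)^{1/3}+\nu_{\max}/\mu$.*
* (b) *For $0<\mu\le1/3$ and every positive multiple $k$ of $4$, there are graphs with $\phi_\mu=\Omega(1/k)$ and $\lambda^{\rm sdp}_\mu=O(1/k^3)$. If $\mu$ is small enough in terms of $k$, then also $\lambda^{\rm spec}_\mu=O(1/k^3)$.*
* (c) *For $1/3<\mu\le1/2$, there are graphs with $\phi_\mu=\Omega(\mu-1/3)$ and $\lambda_\mu^{\rm sdp}$ arbitrarily small.*

*In (b) and (c), the constants are absolute and $\nu_{\max}$ can be made arbitrarily small.*

At fixed $\mu<1/2$, Theorem 1 gives $\ell=\Omega(1/k^2)$ on the graphs in (b), and $\ell=\Omega(1)$ on those in (c).

*Proof.* (a) We may assume $\nu_{\max}<\mu$. Write $\lambda=\lambda_\mu^{\rm sdp}>0$, and apply Lemma 2 with $\eta=\lambda^{2/3}$. Its first outcome proves the claim.

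In the second outcome, let $t=\nu(T)$ and let $x$ be optimal for (2). The constraints give
$$\sum_{v\notin T}\nu_v|x_v|^2\ge1-tM,\qquad \Big|\sum_{v\notin T}\nu_vx_v\Big|=\Big|\sum_{v\in T}\nu_vx_v\Big|\le t\sqrt M .$$
By the Poincaré inequality on $V\setminus T$,
$$\frac\lambda\eta\ge1-tM-\frac{t^2M}{1-t}=\frac{\mu-t}{\mu(1-t)},$$
so $\mu-t\le\mu\lambda^{1/3}$. Add vertices to $T$ until its measure reaches $\mu$. The result has measure less than $2\mu$, so it is admissible. Its boundary is at most $(\sqrt2+1)\mu\lambda^{1/3}+\nu_{\max}$.

(b) Let $P$ be a large clique of measure $p=(1-1/k)\mu$. Let $H$ be a second component, made of $k$ groups of $N$ vertices arranged in a cycle. Set $w_{uv}=(1-p)/(3kN^2)$ whenever $u$ and $v$ lie in the same or adjacent groups, including $u=v$.

An admissible set $S$ splits $H$ into two parts, the smaller of which has measure $m\ge\mu-p=\mu/k$. The smaller side of the whole cut has measure at most $m+\mu$. If $S$ contains a fraction $s_j$ of group $j$, then
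$$b(S)\ge\frac{1-p}{3k}\sum_j\ \sum_{i\in\{j-1,j,j+1\}}s_j(1-s_i).$$
If all $s_j$ lie on one side of $1/2$, the terms with $i=j$ give $b(S)\ge m/6$. Otherwise one adjacent pair gives $b(S)\ge(1-p)/(12k)$. In both cases $\phi(S)\ge1/(9k)$.

Put $\theta_j=(2j+1)\pi/k$, $\alpha=p\sqrt M/(1-p)$ and $\beta=1/((1-p)\sqrt k)$. Assign the vector $(\sqrt M,0,0)$ to $P$, and $(-\alpha,\beta\cos\theta_j,\beta\sin\theta_j)$ to group $j$. The mean is zero, and
$$\|x\|^2=\frac{pM}{1-p}+\frac1{k(1-p)}=1 .$$
The common squared length on $H$ is $(1-pM)/(1-p)$, which lies in $[1/M,1]$ because $p\le\mu$. So $x$ is feasible, and its objective is $O(\beta^2/k^2)=O(k^{-3})$.

For the scalar program, assign $\sqrt M$ to $P$ and $-\alpha+\sqrt2\beta\cos\theta_j$ to group $j$. The mean, the norm and the bound on the objective are unchanged. Since $|\cos\theta_j|\ge\sin(\pi/k)$ and $\alpha\le M^{-1/2}$, the length constraints hold once $M$ is large enough in terms of $k$.

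(c) Take three cliques on $N$ vertices each, with $N$ even and $w_{uv}=1/(3N^2)$ inside each clique, including loops. Three unit vectors at mutual angles of $120^\circ$ give objective zero in (2).

If an admissible $S$ contains fractions $s_1,s_2,s_3$ of the cliques, then $\sum_is_i\in[3\mu,3-3\mu]$. Therefore
$$b(S)=\tfrac13\sum_is_i(1-s_i)\ge\tfrac16\operatorname{dist}\Big(\sum_is_i,\ \mathbb Z\Big)\ge\tfrac16(3\mu-1).\qquad∎$$

### 4.2 Limits on every efficient lower bound

A problem is *SSE-hard* if the small-set expansion problem of [RS10] reduces to it, in the sense of [RST12]. It is then NP-hard under the Small-Set Expansion Hypothesis.

**Theorem 9.** *There are absolute constants $c,\varepsilon_*>0$ with the following property. For every fixed rational $\mu\in(0,1/2)$ and every fixed $\varepsilon\in(0,\varepsilon_*)$, it is SSE-hard to distinguish graphs with $\phi_\mu\le\varepsilon$ from graphs with $\phi_\mu\ge cF_\mu(\varepsilon)$.*

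It is therefore SSE-hard to compute any lower bound $\ell\le\phi_\mu$ that guarantees $\phi_\mu\le f(\ell)$, where $f$ is nondecreasing and $f(\varepsilon)<cF_\mu(\varepsilon)$ for some $\varepsilon\in(0,\varepsilon_*)$.

The proof starts from a theorem of Raghavendra, Steurer and Tulsiani [RST12, Theorem 3.5], with their $\varepsilon$ equal to $2\eta$. Let $X,Y$ be standard Gaussians with correlation $1-\eta$. Define $\Phi_\eta(s)=\Pr[Y<t\mid X\ge t]$, where $\Pr[X\ge t]=s$.

> For every integer $q$, every $\xi>0$ and every $\eta>0$ below an absolute constant, it is SSE-hard to distinguish two cases for a graph $H$. **Yes:** some set of measure $1/q$ has boundary at most $3\eta/q$. **No:** every set of measure $s\le1/2$ has boundary at least $s\,\Phi_\eta(s)-\xi$.

*Proof of Theorem 9.* We first check the standard estimate
$$\Phi_\eta(s)=\Omega\big(\min\{1,\sqrt{\eta\ln(1/s)}\}\big)\qquad(0<s\le1/2).\tag{4}$$
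Write $Y=(1-\eta)X+\sqrt{2\eta-\eta^2}\,Z$, where $Z$ is an independent standard Gaussian. Since $t\ge0$, the events $t\le X\le t+\sqrt\eta$ and $Z<-1$ together force $Y<t$. The Gaussian hazard rate on $[t,\infty)$ is $\Omega(1+t)=\Omega(\sqrt{\ln(1/s)})$. Given $X\ge t$, the first event thus has probability $1-\exp(-\Omega(\sqrt{\eta\ln(1/s)}))$, which proves (4).

**The reduction.** Put $L=\ln(1/\mu)$ and $\delta_0=\max\{\varepsilon^{1/3},L^{-1/2}\}<2$, so that $F:=F_\mu(\varepsilon)=\sqrt{\varepsilon/\delta_0}$. Choose the least integer $q\ge2$ for which
$$\delta:=\frac{1-\mu}{\mu(q-1)}\le\frac{\delta_0}2 .$$
The value $q=2$ does not qualify, so minimality gives $\delta\ge\delta_0/4$. Let $\eta=\varepsilon/(4\delta)$. Then $F^2/2\le\eta\le F^2\le\varepsilon^{2/3}$.

Form $G$ by adding to $H$ a separate component $P$ of measure $p=(1-\delta)\mu$, with $H$ scaled to measure $1-p=q\delta\mu$.

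**The Yes case.** The union of $P$ and the promised set has measure exactly $\mu$ and boundary at most $3\eta\delta\mu$. Hence $\phi_\mu\le3\varepsilon/4$.

**The No case.** An admissible $S$ splits $H$ into two parts, the smaller of which has measure $m\ge\delta\mu$ in $G$. Its measure relative to $H$ is $s=m/(1-p)\in[1/q,1/2]$. Choose $\xi$ small enough in terms of $q$ and $\eta$. Then (4) gives
$$\phi(S)=\Omega\Big(\frac m{m+\mu}\min\{1,\sqrt{\eta\ln(1/s)}\}\Big).$$
If $m\ge\mu$, this is $\Omega(\sqrt\eta)=\Omega(F)$. If $m<\mu$, then $s\le\min\{1/2,2\mu\}\le\sqrt\mu$, and so
$$\phi(S)=\Omega\big(\min\{\delta,\ \delta\sqrt{\eta L}\}\big).$$
This is again $\Omega(F)$, because $\delta\ge\varepsilon^{1/3}/4\ge F/4$ and $\delta\sqrt L\ge1/4$. ∎

## 5 Discussion and Future Work

Under the Small-Set Expansion Hypothesis, Theorems 1 and 9 determine, up to a constant factor, the best guarantee for $\mu$-conductance that is independent of $n$. It changes from a square root to a cube root when $\phi_\mu$ passes about $\ln^{-3/2}(1/\mu)$. Theorems 1 and 8 are unconditional.

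We have not implemented Algorithm 1. Its small-set SDPs have quadratically many constraints, and its search near $\mu=1/2$ has a large polynomial cost, so we do not claim that it scales as the solver of [HSG23] does. For users of that solver, Theorem 8(a) supplies a guarantee whenever $\mu\le1/3$ and the SDP is solved accurately. A natural next question is whether the full guarantee of Theorem 1 can be reached in nearly linear time.
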